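# How sharp is the logarithm in recursive density estimation for spatial data?

Claude

*Autonomous unpublished manuscript*

## *Optimalité du logarithme dans l'estimation récursive de la densité spatiale*

**ABSTRACT**

We study the almost sure error, at a fixed point, of the recursive kernel density estimator on the rectangles of $\mathbb N^N$, $N\ge2$. The data are $\mathbb R^d$-valued. Each site $\mathbf i$ has its own bandwidth, and $h_{\mathbf i}^d$ lies between $(i_1\cdots i_N)^{-a_2}$ and $(i_1\cdots i_N)^{-a_1}$, where $0<a_1<a_2<1$. The field is either independent, or has bounded pair densities and a strong mixing exponent $\theta$ with $a_2<2a_1(1-N/\theta)$. On a rectangle of $n$ sites, the random error is asymptotically at most $\sqrt{2c_N(a_2-a_1)\log n}$ standard deviations, where $c_N=N/4$ for even $N$ and $c_N=N/4-1/12$ for odd $N$. We construct non-monotone bandwidths that attain this bound when $a_2-a_1\le1/\lfloor N/2\rfloor$, hence always when $N=2,3$. For independent data we also find sharp thresholds for strong consistency: one for bandwidths attached to sites, and one for decreasing, lexicographically assigned bandwidths in the plane with a kernel decreasing along rays.

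**RÉSUMÉ**

Nous étudions l'erreur presque sûre de l'estimateur récursif à noyau sur les rectangles de $\mathbb N^N$, pour un champ indépendant ou suffisamment mélangeant à densités jointes bornées. Lorsque les fenêtres sont comprises entre deux puissances assez proches, nous déterminons la meilleure constante dans la vitesse logarithmique. Elle dépend de la parité de $N$.

## 1. Introduction

We ask how far the almost sure theory of recursive density estimation for spatial data can be improved. In a recursive kernel estimator every observation has its own bandwidth, so that earlier terms need not be recomputed. In time, the samples form a single increasing sequence. In space, the observed rectangle may grow in several directions, and an almost sure bound has to hold for all large rectangles at once.

The temporal case is well understood. The estimator considered here goes back to Deheuvels [6]. For independent data and $h_t\to0$, it is strongly consistent as soon as $\sum h_t^d=\infty$; see Devroye and Györfi [8, Chapter 7]. Wegman and Davies [17] and Mokkadem et al. [15] proved laws of the iterated logarithm for recursive estimators. For sums over rectangles, such laws are due to Wichura [18] and Li et al. [14], while Gut and Stadtmüller [12] obtained a single logarithm for moving windows.

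The spatial estimator was introduced by Amiri, Dabo-Niang and Yahaya [1]. They bound its random error almost surely by $O(\sqrt{\log n/(nh_n^d)})$, for regular decreasing bandwidths assigned in lexicographic order and under conditions that include a mixing exponent $\theta>4N$. El Machkouri and Reding [11] later studied the mean squared error and asymptotic normality of a wider class of recursive estimators on random fields. To our knowledge, no almost sure lower bound is available for this estimator on rectangles.

The results just quoted suggest that the factor $\log n$ is an artefact of the proof. For independent data and a kernel decreasing along rays, we confirm this for the decreasing bandwidths of [1]. Without monotonicity the answer changes. If the bandwidths may vary from site to site by an arbitrarily small power of the sample size, the logarithmic bound remains valid and can no longer be improved, even for independent data. We find its best constant in every dimension, for bandwidths lying between two sufficiently close powers.

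The constant comes from an extremal problem: how many essentially different rectangles of given mass can a measure with bounded density have? Without the density bound, this is close to counting the faces of a union of orthants. The exponent there is $\lfloor N/2\rfloor$, and extremal examples group the coordinates in pairs; see Boissonnat et al. [2] and Kaplan et al. [13]. We borrow the pairing idea. The main new step is a bound that takes the density constraint into account (Proposition 1).

Section 2 defines the estimator and Section 3 lists the assumptions. The results are stated in Section 4 and proved in Section 5.

## 2. The recursive estimate on rectangles

Let $\mathbb N=\{1,2,\dots\}$ and $N\ge2$, and let $(X_{\mathbf i})_{\mathbf i\in\mathbb N^N}$ be $\mathbb R^d$-valued random variables with common density $p$. Inequalities between vectors are coordinatewise. We put $\hat{\mathbf n}=n_1\cdots n_N$ and $\mathcal I_{\mathbf n}=\{\mathbf i\in\mathbb N^N:\mathbf i\le\mathbf n\}$, and we write $\mathbf n\to\infty$ for $\min_jn_j\to\infty$. The estimator analysed in [1] is

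$$p_{\mathbf n}(x_0)=\frac1{S_{\mathbf n}}\sum_{\mathbf i\in\mathcal I_{\mathbf n}}K\Big(\frac{X_{\mathbf i}-x_0}{h_{\mathbf i}}\Big),\qquad S_{\mathbf n}=\sum_{\mathbf i\in\mathcal I_{\mathbf n}}h_{\mathbf i}^d. \tag{1}$$

The bandwidths are positive and deterministic. We consider two ways of assigning them.

**H 2.1.** *The bandwidth $h_{\mathbf i}$ depends only on the site $\mathbf i$, and $h_{\mathbf i}\to0$ as $\hat{\mathbf i}\to\infty$.*

**H 2.2.** *We have $N=2$ and a sequence $h_t\downarrow0$ such that $S(t):=h_1^d+\dots+h_t^d\to\infty$. The site $(i,j)$ of $\mathcal I_{\mathbf n}$ receives the bandwidth $h_{n_2(i-1)+j}$, so that $S_{\mathbf n}=S(\hat{\mathbf n})$.*

Under H 2.1 the estimator can be updated whichever way the rectangle grows. H 2.2 is the lexicographic rule of [1], without the regularity conditions imposed there on $(h_t)$. It is recursive in $n_1$ only, because a change of $n_2$ renumbers every site outside the first row.

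## 3. General assumptions

**H 3.1.** *$K$ is a bounded probability density. The density $p$ is bounded, and it is continuous and positive at $x_0$.*

**H 3.2.** *For some $0<a_1<a_2<1$ and every $\mathbf i$, we have $\hat{\mathbf i}^{-a_2}\le h_{\mathbf i}^d\le\hat{\mathbf i}^{-a_1}$.*

**H 3.3.** *One of the following holds.*

(i) *The $X_{\mathbf i}$ are independent.*

(ii) *The pairs $(X_{\mathbf i},X_{\mathbf j})$, $\mathbf i\ne\mathbf j$, have uniformly bounded densities. For some $\theta>0$ with $a_2<2a_1(1-N/\theta)$, every site $\mathbf i$ and every finite set $E\not\ni\mathbf i$,*

$$\sup\big\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|:\ A\in\sigma(X_{\mathbf i}),\ B\in\sigma(X_{\mathbf j},\mathbf j\in E)\big\}\le C\,\mathrm{dist}(\mathbf i,E)^{-\theta}.$$

**H 3.4.** *The density $p$ is twice continuously differentiable, $\int uK(u)\,du=0$, $\int\|u\|^2K(u)\,du<\infty$, and $a_1>d/(d+4)$.*

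The dependence assumptions of [1] imply H 3.3(ii) whenever $a_2\le3a_1/2$. Any $\theta>2N$ is allowed if $a_2/a_1$ is close enough to $1$. Assumption H 3.4 serves only to make the bias negligible.

## 4. Consistency results

Put

$$\sigma^2=p(x_0)\int K^2(u)\,du,\qquad c_N=\begin{cases}N/4,&N\text{ even},\\ N/4-1/12,&N\text{ odd},\end{cases}\qquad \Gamma=\sigma\sqrt{2c_N(a_2-a_1)}.$$

Thus $c_2=1/2$, $c_3=2/3$, $c_4=1$ and $c_5=7/6$. The first theorem is an upper bound that requires no monotonicity.

**Theorem 1.** *Under **H** 2.1 and **H** 3.1–3.3,*

$$\limsup_{\mathbf n\to\infty}\sqrt{\frac{S_{\mathbf n}}{\log\hat{\mathbf n}}}\;\big|p_{\mathbf n}(x_0)-\mathbb Ep_{\mathbf n}(x_0)\big|\le\Gamma\quad a.s. \tag{2}$$

*If **H** 3.4 also holds, the left-hand side is unchanged when $\mathbb Ep_{\mathbf n}(x_0)$ is replaced by $p(x_0)$.*

The second theorem shows that neither the logarithm nor the constant can be reduced.

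**Theorem 2.** *Let $0<a_1<a_2<1$ and $a_2-a_1\le1/\lfloor N/2\rfloor$. There is an array with $h_{\mathbf i}^d\in\{\hat{\mathbf i}^{-a_1},\hat{\mathbf i}^{-a_2}\}$, depending only on $N,d,a_1,a_2$, for which (2) is an equality almost surely. This holds for every kernel, point and field satisfying **H** 3.1 and **H** 3.3.*

The restriction on $a_2-a_1$ is automatic for $N\le3$. Under H 3.3(ii) it is automatic for $N\le5$, since then $a_2-a_1<1/2$. We do not determine the best constant outside this range.

Theorem 2 has no temporal counterpart. For independent data, along any one increasing sequence of rectangles, Kolmogorov's law of the iterated logarithm bounds the random error by $O(\sqrt{\log\log S_{\mathbf n}/S_{\mathbf n}})$, for the same array. In the same way, the temporal criterion $S_{\mathbf n}\to\infty$ for strong consistency fails on rectangles.

**Theorem 3.** *Assume **H** 2.1, **H** 3.1 and independent data.*

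(i) *If $S_{\mathbf n}/\log\hat{\mathbf n}\to\infty$ as $\mathbf n\to\infty$, then $p_{\mathbf n}(x_0)\to p(x_0)$ a.s.*

(ii) *For every $R>0$ there is an array satisfying **H** 2.1, with $S_{\mathbf n}\ge R\log\hat{\mathbf n}$ for all $\mathbf n$, such that $\limsup_{\mathbf n\to\infty}p_{\mathbf n}(x_0)>p(x_0)$ a.s.*

The arrays in Theorems 2 and 3(ii) are not monotone, so they fall outside the bandwidth assumptions of [1]. The last theorem treats the rule used there.

**Theorem 4.** *Assume **H** 2.2, **H** 3.1 and independent data, and suppose that $r\mapsto K(ru)$ is nonincreasing on $(0,\infty)$ for every $u$. Then $p_{\mathbf n}(x_0)\to p(x_0)$ a.s. if and only if $S(t)/\log\log t\to\infty$. In that case*

$$0<\limsup_{\mathbf n\to\infty}\sqrt{\frac{S_{\mathbf n}}{\log\log\hat{\mathbf n}}}\;\big|p_{\mathbf n}(x_0)-\mathbb Ep_{\mathbf n}(x_0)\big|<\infty\quad a.s. \tag{3}$$

Renumbering the sites thus brings back a condition of the kind found by Deheuvels [7] for non-recursive estimators. For instance, $h_t^d=1/(t\log(t+1))$ gives a strongly consistent estimator in time, but not under H 2.2.

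## 5. Proofs

The letters $c,C$ denote positive constants that may change from line to line. Under H 2.1, put

$$b_{\mathbf i}=h_{\mathbf i}^d,\qquad \mu(H)=\sum_{\mathbf i\in H}b_{\mathbf i},\qquad Z_{\mathbf i}=K\Big(\frac{X_{\mathbf i}-x_0}{h_{\mathbf i}}\Big),\qquad T_{\mathbf n}=\sum_{\mathbf i\le\mathbf n}(Z_{\mathbf i}-\mathbb EZ_{\mathbf i}).$$

We call $\mu(H)$ the mass of $H$. By H 3.1, both $\mathbb EZ_{\mathbf i}$ and $\operatorname{Var}Z_{\mathbf i}$ are at most $Cb_{\mathbf i}$. Dominated convergence gives

$$\mathbb EZ_{\mathbf i}=(p(x_0)+o(1))b_{\mathbf i},\qquad \operatorname{Var}Z_{\mathbf i}=(\sigma^2+o(1))b_{\mathbf i}\qquad\text{as }h_{\mathbf i}\to0. \tag{4}$$

In particular, $\mathbb Ep_{\mathbf n}(x_0)\to p(x_0)$ whenever $S_{\mathbf n}\to\infty$, under either H 2.1 or H 2.2.

We use two classical inequalities for a finite sum $U$ of independent centred variables bounded by $B$. The first is Bernstein's inequality:

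$$\mathbb P\big(|U|>\sqrt{2t\operatorname{Var}U}+Bt\big)\le2e^{-t}. \tag{5}$$

The second is Kolmogorov's lower bound [16, Theorem 5.2.2]. For each $\gamma>0$, we have $\mathbb P(U>x\sqrt{\operatorname{Var}U})\ge e^{-(1+\gamma)x^2/2}$, provided that $1/x$ and $xB/\sqrt{\operatorname{Var}U}$ are below a constant depending on $\gamma$.

Fix $\varepsilon\in(0,1)$ and take $1+\gamma=1/(1-\varepsilon)$ and $x=(1-\varepsilon)\sqrt{2L}$. We obtain $\delta=\delta(\varepsilon,B)>0$ such that, for independent sums $U_1,\dots,U_k$ of this kind with variances at least $v$,

$$\mathbb P\Big(\max_lU_l\le(1-\varepsilon)\sqrt{2vL}\Big)\le\exp(-e^{\varepsilon L})\qquad\text{if }\ 1/\delta\le L\le\min(\log k,\delta v). \tag{6}$$

### 5.1. Counting rectangles

For a nonempty $A\subset\{1,\dots,N\}$, put $e_A=1-1/|A|$. The difference $k/4-(1-1/k)=(k-2)^2/(4k)$ is nonnegative, and it is at least $1/12$ for odd $k$. Hence every partition $\pi$ of $\{1,\dots,N\}$ satisfies

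$$\sum_{A\in\pi}e_A\le c_N. \tag{7}$$

Equality holds for a partition into pairs, with one triple if $N$ is odd.

**Lemma 1.** *Let $g$ be a Borel function with $0\le g\le\gamma$ on an axis-parallel box of volume $V$ in $\mathbb R^k$. Let $G(y)$ be the integral of $g$ over the points of the box that are $\le y$. Then $\int_{\{G\le1\}}g\le k2^k(\gamma V)^{1-1/k}$.*

*Proof.* If $\gamma V\le1$, use $\int g\le\gamma V$. Otherwise cut each side into $q=\lceil(\gamma V)^{1/k}\rceil$ equal parts. The integral of $g$ over each cell is at most $1$. The cells form at most $kq^{k-1}$ chains in the direction $(1,\dots,1)$.

In a chain, consider the last cell containing a point $y$ with $G(y)\le1$. All earlier cells lie below $y$, so their integrals add up to at most $1$. Each chain therefore contributes at most $2$. □

Now let $\kappa\ge2$, let $f:[0,1]^N\to[0,\kappa]$ be Borel, and let $\nu$ be the measure with density $f$. Put

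$$F(x)=\nu([0,x]),\qquad F_A(x)=\int_{0\le y_{A^c}\le x_{A^c}}f(x_A,y_{A^c})\,dy_{A^c},\qquad I(\pi)=\int_{\{F\le1\}}\prod_{A\in\pi}F_A(x)\,dx.$$

**Proposition 1.** *For every partition $\pi$ of $\{1,\dots,N\}$, we have $I(\pi)\le C\kappa^{c_N}(\log\kappa)^N$, where $C$ depends only on $N$.*

*Proof. Step 1: partitions without singletons.* If $\pi$ has one block, apply Lemma 1 and (7). Suppose that it has at least two, and let $A(j)$ be the block containing $j$.

By Fubini's theorem, $I(\pi)$ is the $\nu^{\otimes|\pi|}$-measure of the set of tuples $(y^A)_{A\in\pi}$ with the following two properties. For each $j$, the largest $j$-th coordinate is that of $y^{A(j)}$. The coordinatewise maximum $x$ of the tuple satisfies $F(x)\le1$. We discard the null set of tuples with ties or dyadic rational coordinates.

Let $B(j)\ne A(j)$ be the block whose point has the second largest $j$-th coordinate. Let $D_j$ be the smallest dyadic interval containing $y_j^{A(j)}$ and $y_j^{B(j)}$, with length $\ell_j$ and midpoint $z_j$. Then

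$$y_j^A<z_j<x_j\qquad\text{for all }A\ne A(j). \tag{8}$$

The tuples for which some $\ell_j\le\kappa^{-N}$ have measure at most $C\kappa^{|\pi|}\kappa^{-N}\le C$.

For the other tuples, fix the map $j\mapsto B(j)$ and the intervals $D_j$. Write $A'=\{j:B(j)=A\}$, a set disjoint from $A$. By (8) and the monotonicity of $F$, the point $y^A$ belongs to

$$E_A=\big\{y:\ y_j\in D_j\text{ for }j\in A\cup A',\quad y_{A^c}\le z_{A^c},\quad F(y_A,z_{A^c})\le1\big\}.$$

On the box $\prod_{j\in A}D_j$, let $g(y_A)$ be the integral of $f(y_A,\cdot)$ over those $y_{A^c}\le z_{A^c}$ with $y_j\in D_j$ for $j\in A'$. Then $g\le\kappa\prod_{j\in A'}\ell_j$, and the function $G$ of Lemma 1 satisfies $G(y_A)\le F(y_A,z_{A^c})$. Consequently

$$\nu(E_A)\le\int_{\{G\le1\}}g\le C\Big(\kappa\prod_{j\in A\cup A'}\ell_j\Big)^{e_A}.$$

Since there are no singletons, every $e_A$ is at least $1/2$. Together with (7), this gives

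$$\prod_{A\in\pi}\nu(E_A)\le C\kappa^{c_N}\prod_{j=1}^N\ell_j^{\,e_{A(j)}+e_{B(j)}}\le C\kappa^{c_N}\prod_{j=1}^N\ell_j.$$

The lengths of all dyadic intervals longer than $\kappa^{-N}$ add up to $O(\log\kappa)$. Summing over the $D_j$ and over the at most $N^N$ maps $B$ proves the bound.

*Step 2: removing singletons.* Put $J(\pi)=\int_{[0,1]^N}e^{-F}\prod_{A\in\pi}F_A$, so that $I(\pi)\le eJ(\pi)$. If $\pi$ has no singleton, Step 1 applied to $f/\max(1,t)$ yields

$$J(\pi)=\int_0^\infty e^{-t}\int_{\{F\le t\}}\prod_{A\in\pi}F_A\,dx\,dt\le C\kappa^{c_N}(\log\kappa)^N\int_0^\infty e^{-t}\max(1,t)^N\,dt.$$

Suppose that $\{j\}\in\pi$. Let $H$ be the product of the $F_A$ over the other blocks; there is at least one, because $N\ge2$. As a function of $x_j$, each such $F_A$ is Lipschitz, vanishes at $0$, and has derivative $F_{A\cup\{j\}}$ almost everywhere. Also $\partial_jF=F_{\{j\}}$. Integration by parts gives

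$$\int_0^1e^{-F}F_{\{j\}}H\,dx_j=\big[-e^{-F}H\big]_0^1+\int_0^1e^{-F}\partial_jH\,dx_j\le\int_0^1e^{-F}\partial_jH\,dx_j.$$

Thus $J(\pi)\le\sum_{\pi'}J(\pi')$, where $\pi'$ runs over the partitions obtained by merging $\{j\}$ with another block. After fewer than $N$ such steps no singleton remains. □

We return to the lattice and write $\tau=a_2-a_1$. The next lemma uses random sampling in the manner of Dudley [9] and of Clarkson and Shor [4].

**Lemma 2.** *Assume **H** 3.2. Let $\varepsilon\in(0,1)$, $\hat{\mathbf m}\ge2$ and $s\ge2^{-N}\hat{\mathbf m}^{1-a_2}$. Let $\mathcal P\subset\{\mathbf n\le\mathbf m:S_{\mathbf n}\le s\}$ be such that $\mu(\mathcal I_{\mathbf n}\triangle\mathcal I_{\mathbf n'})\ge\varepsilon s$ for all distinct $\mathbf n,\mathbf n'\in\mathcal P$. Then*

$$|\mathcal P|\le C_\varepsilon\,\hat{\mathbf m}^{c_N\tau}(\log\hat{\mathbf m})^{2N}.$$

*Proof.* Let $\omega(i)=\sum_{1\le t\le i}t^{-a_1}$. Associate with the site $\mathbf i\le\mathbf m$ the cell $\prod_j\big(\omega(i_j-1)/\omega(m_j),\,\omega(i_j)/\omega(m_j)\big]$. Let $f$ be constant on this cell, with integral $b_{\mathbf i}/s$. By H 3.2,

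$$f\le s^{-1}\prod_j\omega(m_j)\le\kappa:=C\hat{\mathbf m}^{\tau},$$

where we take $C\ge2$. The elements of $\mathcal P$ become boxes $[0,x]$ with $F(x)\le1$, whose symmetric differences have $\nu$-measure at least $\varepsilon$.

Let $\Pi$ be a Poisson process of intensity $\lambda\nu$, with $\lambda=2\varepsilon^{-1}\log\hat{\mathbf m}$. Two of these boxes have the same intersection with $\Pi$ with probability at most $\hat{\mathbf m}^{-2}$. Since $|\mathcal P|\le\hat{\mathbf m}$, all the intersections are distinct with probability at least $1/2$.

A nonempty intersection $\Pi\cap[0,x]$ equals $\Pi\cap[0,y]$, where $y$ is the coordinatewise maximum of its points. This $y$ is already the maximum of at most $N$ of those points, and $F(y)\le1$. Taking the expected number of such tuples, we get

$$\frac{|\mathcal P|}2\le1+\sum_{k=1}^N\lambda^k\,\nu^{\otimes k}\big\{F(y^1\vee\dots\vee y^k)\le1\big\}.$$

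Split the last set according to which point is largest in each coordinate. Each of the $k^N$ cases defines a partition $\pi$. A point that is largest in no coordinate integrates to a factor $F\le1$, so the case has measure at most $I(\pi)$. Proposition 1 completes the proof. □

### 5.2. Reduction to independent data

For $\hat{\mathbf m}\ge2$, put

$$\Delta_{\mathbf m}=\{\mathbf n:\mathbf m/2<\mathbf n\le\mathbf m\},\qquad W_{\mathbf m}=\max_{\mathbf n\in\Delta_{\mathbf m}}\frac{|T_{\mathbf n}|}{\sqrt{S_{\mathbf n}\log\hat{\mathbf m}}}.$$

Under H 3.2,

$$2^{-N}\hat{\mathbf m}^{1-a_2}\le S_{\mathbf n}\le\hat{\mathbf m}\qquad(\mathbf n\in\Delta_{\mathbf m}). \tag{9}$$

A star denotes the same quantity computed from an i.i.d. field with density $p$, independent of $(X_{\mathbf i})$. The next proof combines Lindeberg's method for random fields, as in Dedecker [5] and El Machkouri [10], with the smooth maximum used by Chatterjee [3].

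**Lemma 3.** *Under the assumptions of Theorem 1 there is $\eta>0$ such that, for all $\varepsilon>0$ and $y\in\mathbb R$,*

$$\mathbb P(W_{\mathbf m}>y+2\varepsilon)\le\mathbb P(W^*_{\mathbf m}>y)+C_\varepsilon\hat{\mathbf m}^{-\eta}.$$

*The same holds with $W_{\mathbf m}$ and $W^*_{\mathbf m}$ exchanged.*

*Proof.* Only H 3.3(ii) needs an argument. Let $G$ be a $C^2$ function on $\mathbb R^{\mathcal I_{\mathbf m}}$ whose second partial derivatives are bounded by $\Lambda$. We first show that

$$|\mathbb EG(Z)-\mathbb EG(Z^*)|\le C\Lambda\sum_{\mathbf i\ne\mathbf j\in\mathcal I_{\mathbf m}}\min\big(b_{\mathbf i}b_{\mathbf j},\|\mathbf i-\mathbf j\|^{-\theta}\big). \tag{10}$$

Replace the variables by their starred versions one at a time. When $Z_{\mathbf j}$ is replaced, condition on the variables already starred. List the remaining sites as $\mathbf i_1,\dots,\mathbf i_k$, by nonincreasing distance from $\mathbf j$. Write $G$ as $g(v,t)$, where $v\in\mathbb R^k$ holds these coordinates and $t$ is the coordinate $\mathbf j$. Put

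$$V^l=(Z_{\mathbf i_1},\dots,Z_{\mathbf i_l},0,\dots,0),\qquad d_l=\mathbb E\big[g(V^l,Z_{\mathbf j})-g(V^l,Z^*_{\mathbf j})\big].$$

We have $d_0=0$, and the replacement changes the expectation by $d_k$. The fundamental theorem of calculus, applied in the coordinates $v_l$ and $t$, gives

$$d_l-d_{l-1}=\iint_{[0,\|K\|_\infty]^2}\operatorname{Cov}\Big(\mathbf 1_{\{u<Z_{\mathbf i_l}\}}\,\partial_l\partial_tg(V^{l-1}+u\mathbf e_l,t),\ \mathbf 1_{\{t<Z_{\mathbf j}\}}\Big)\,du\,dt,$$

where $\mathbf e_l$ is the $l$-th unit vector.

The first argument of the covariance depends only on sites at distance at least $\|\mathbf i_l-\mathbf j\|$ from $\mathbf j$. The mixing inequality $|\operatorname{Cov}(\xi,\zeta)|\le4\alpha\|\xi\|_\infty\|\zeta\|_\infty$, with $\alpha$ the coefficient in H 3.3(ii), therefore gives $|d_l-d_{l-1}|\le C\Lambda\|\mathbf i_l-\mathbf j\|^{-\theta}$. The bound on the pair densities also gives

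$$|d_l-d_{l-1}|\le\Lambda\big(\mathbb E[Z_{\mathbf i_l}Z_{\mathbf j}]+\mathbb EZ_{\mathbf i_l}\,\mathbb EZ_{\mathbf j}\big)\le C\Lambda b_{\mathbf i_l}b_{\mathbf j}.$$

Summing over $l$ and $\mathbf j$ proves (10).

Choose $\gamma\in(N/\theta,1)$ with $a_2<2a_1(1-\gamma)<1$. The minimum in (10) is at most

$$(b_{\mathbf i}b_{\mathbf j})^{1-\gamma}\|\mathbf i-\mathbf j\|^{-\theta\gamma}\le\big(b_{\mathbf i}^{2-2\gamma}+b_{\mathbf j}^{2-2\gamma}\big)\|\mathbf i-\mathbf j\|^{-\theta\gamma}.$$

As $\theta\gamma>N$, the sum in (10) is at most $C\hat{\mathbf m}^{1-2a_1(1-\gamma)}$.

Now $W_{\mathbf m}$ is the maximum of at most $2\hat{\mathbf m}$ affine functions $L_r$ of $Z$. By (9), their linear coefficients are bounded by a number $\rho$ with $\rho^2\le C\hat{\mathbf m}^{a_2-1}/\log\hat{\mathbf m}$. Put $\lambda=\varepsilon^{-1}\log(2\hat{\mathbf m})$ and $\Phi=\lambda^{-1}\log\sum_re^{\lambda L_r}$. Then $W_{\mathbf m}\le\Phi(Z)\le W_{\mathbf m}+\varepsilon$. The first and second partial derivatives of $\Phi$ are bounded by $\rho$ and $2\lambda\rho^2$.

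Take $G=\chi(\Phi-y)$, where $\chi$ is smooth and increases from $0$ at $\varepsilon$ to $1$ at $2\varepsilon$, being constant outside this interval. Then

$$\mathbf 1_{\{W_{\mathbf m}>y+2\varepsilon\}}\le G(Z)\le\mathbf 1_{\{W_{\mathbf m}>y\}},$$

and likewise with stars. Moreover $\Lambda\le C_\varepsilon\hat{\mathbf m}^{a_2-1}$. So (10) gives the lemma with $\eta=2a_1(1-\gamma)-a_2$. □

### 5.3. Theorem 1

Fix $\varepsilon\in(0,1)$. By (9), $\Delta_{\mathbf m}$ splits into $O(\log\hat{\mathbf m})$ nonempty classes of the form $\{s/(1+\varepsilon)<S_{\mathbf n}\le s\}$. In each class choose a maximal subset $\mathcal P$ that is separated as in Lemma 2. Every $\mathbf n$ in the class then has some $\mathbf n'\in\mathcal P$ with $\mu(\mathcal I_{\mathbf n}\triangle\mathcal I_{\mathbf n'})<\varepsilon s$. By (4), for large $\hat{\mathbf m}$,

$$\operatorname{Var}T^*_{\mathbf n'}\le(\sigma^2+\varepsilon)s,\qquad\operatorname{Var}(T^*_{\mathbf n}-T^*_{\mathbf n'})\le C\varepsilon s.$$

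Apply (5) to each $T^*_{\mathbf n'}$ with $t=(c_N\tau+\varepsilon)\log\hat{\mathbf m}$, and to each of the at most $\hat{\mathbf m}$ differences with $t=2\log\hat{\mathbf m}$. By Lemma 2, outside an event of probability $O(\hat{\mathbf m}^{-\varepsilon/2})$,

$$W^*_{\mathbf m}\le\sqrt{1+\varepsilon}\,\Big(\sqrt{2(\sigma^2+\varepsilon)(c_N\tau+\varepsilon)}+C\sqrt\varepsilon+o(1)\Big).$$

Here $C$ does not depend on $\varepsilon$. The $o(1)$ comes from the linear term in (5), because $\log\hat{\mathbf m}=o(s)$.

By Lemma 3, for every $y>\Gamma$ the probability $\mathbb P(W_{\mathbf m}>y)$ is at most a constant times a negative power of $\hat{\mathbf m}$. This is summable over the $\mathbf m$ whose coordinates are powers of $2$. The corresponding sets $\Delta_{\mathbf m}$ cover all $\mathbf n$ with $\hat{\mathbf n}\ge2$, and $\log\hat{\mathbf n}\sim\log\hat{\mathbf m}$ on $\Delta_{\mathbf m}$. The Borel–Cantelli lemma gives (2).

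Under H 3.4, Taylor's formula and the boundedness of $p$ give $|p(x_0+u)-p(x_0)-\nabla p(x_0)\cdot u|\le C\|u\|^2$ for all $u$. Hence, by the Cauchy–Schwarz inequality,

$$\sqrt{S_{\mathbf n}}\,|\mathbb Ep_{\mathbf n}(x_0)-p(x_0)|\le\frac C{\sqrt{S_{\mathbf n}}}\sum_{\mathbf i\le\mathbf n}h_{\mathbf i}^{d+2}\le C\Big(\sum_{\mathbf i\in\mathbb N^N}h_{\mathbf i}^{d+4}\Big)^{1/2}.$$

The series converges because $a_1(d+4)/d>1$. This proves the last assertion. □

### 5.4. Theorem 2

*The array.* Let $\pi$ be a partition into $r=\lfloor N/2\rfloor$ blocks of size $2$ or $3$, so that (7) is an equality. We proceed in stages, indexed by a rapidly increasing sequence of integers $M$. At stage $M$, put $m_j=M^{6/|A|}$ for $j\in A\in\pi$, so that $\hat{\mathbf m}=M^{6r}$. Put also

$$\kappa=\frac{\hat{\mathbf m}^\tau}{\log\hat{\mathbf m}},\qquad s=\hat{\mathbf m}^{1-a_2}\log\log\hat{\mathbf m},\qquad k_A=\lfloor\kappa^{1/|A|}\rfloor,\qquad w_j=\lfloor m_j/k_A\rfloor\quad(j\in A).$$

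Since $\tau\le1/r$, we have $k_A\le m_j$, and so $w_j\ge m_j/(2k_A)$. Let $\mathcal U_A=\{u\in\mathbb N^A:\sum_ju_j=k_A+1\}$. Then

$$\log|\mathcal U_A|=\log\binom{k_A}{|A|-1}\sim e_A\tau\log\hat{\mathbf m}. \tag{11}$$

For $u\in\mathcal U_A$, define

$$Q_{A,u}=\big\{\mathbf i:\ m_j+(u_j-1)w_j<i_j\le m_j+u_jw_j\ \ (j\in A),\quad m_j/2<i_j\le m_j\ \ (j\notin A)\big\}. \tag{12}$$

These boxes are pairwise disjoint and lie in $\{\mathbf m/2<\mathbf i\le2\mathbf m\}$. Each has at least $2^{-N}\hat{\mathbf m}/\kappa$ sites, so

$$\sum_{\mathbf i\in Q_{A,u}}\hat{\mathbf i}^{-a_1}\ge c\,\hat{\mathbf m}^{1-a_2}\log\hat{\mathbf m}.$$

For large $M$ we can therefore choose $H_{A,u}\subset Q_{A,u}$ with

$$e_As\le\sum_{\mathbf i\in H_{A,u}}\hat{\mathbf i}^{-a_1}\le e_As+1.$$

Call the sites of these sets heavy. Let the stages be so far apart that $\mathbf m'\ge4\mathbf m$ for consecutive vectors $\mathbf m,\mathbf m'$, and that all stages before $M$ have together at most $\hat{\mathbf m}^{1-a_2}$ heavy sites. Set $b_{\mathbf i}=\hat{\mathbf i}^{-a_1}$ at heavy sites and $b_{\mathbf i}=\hat{\mathbf i}^{-a_2}$ elsewhere.

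*The rectangles.* For $\mathbf u=(u^A)_A\in\prod_A\mathcal U_A$, define $\mathbf n(\mathbf u)\in\Delta_{2\mathbf m}$ by $n_j=m_j+u_j^Aw_j$ for $j\in A$. The rectangle $\mathcal I_{\mathbf n(\mathbf u)}$ contains each $Q_{A,u^A}$. It misses every other box of this stage, because any other element of $\mathcal U_A$ exceeds $u^A$ in some coordinate. It also misses the boxes of later stages.

Its sites outside the sets $H_{A,u^A}$ thus have mass $O(\hat{\mathbf m}^{1-a_2})=o(s)$. Uniformly in $\mathbf u$,

$$S_{\mathbf n(\mathbf u)}\sim c_Ns. \tag{13}$$

*The fluctuation.* Let $U_{A,u}=\sum_{\mathbf i\in H_{A,u}}(Z^*_{\mathbf i}-\mathbb EZ^*_{\mathbf i})$. These sums are independent, and by (4) their variances are $(\sigma^2+o(1))e_As$, uniformly in $u$. Fix $\varepsilon\in(0,1/2)$. By (6) and (11), with probability tending to one,

$$\max_{u\in\mathcal U_A}U_{A,u}\ge(1-2\varepsilon)\,e_A\,\sigma\sqrt{2\tau s\log\hat{\mathbf m}}\qquad\text{for every }A\in\pi.$$

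Let $\mathbf u$ consist of the maximizers, with ties broken by a fixed rule. It depends only on the heavy sites of the current stage. Given $\mathbf u$, the remainder $T^*_{\mathbf n(\mathbf u)}-\sum_AU_{A,u^A}$ is therefore centred with variance $o(s)$. By Chebyshev's inequality it is at least $-\sqrt s$ with probability tending to one.

Adding over $A$ and using (13), we find $\mathbb P(W^*_{2\mathbf m}>y)\to1$ along the stages, for every $y<\sigma\sqrt{2c_N\tau}=\Gamma$. Lemma 3 gives the same for $W_{2\mathbf m}$. Events whose probabilities tend to one occur infinitely often almost surely. Since $\min_jm_j\to\infty$, the left-hand side of (2) is at least $\Gamma$ a.s., and Theorem 1 gives equality. □

### 5.5. Theorem 3

(i) By (5), $\mathbb P(|T_{\mathbf n}|>\varepsilon S_{\mathbf n})\le2e^{-c_\varepsilon S_{\mathbf n}}$. This is at most $2\hat{\mathbf n}^{-2}$ once $\min_jn_j$ is large, and the Borel–Cantelli lemma applies.

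(ii) Start with $b_{\mathbf i}=NR/\hat{\mathbf i}$ if at most one coordinate of $\mathbf i$ exceeds $1$, and $b_{\mathbf i}=\hat{\mathbf i}^{-2}$ otherwise. The sites of the first kind give $\mathcal I_{\mathbf n}$ a mass of at least $NR\log\max_jn_j\ge R\log\hat{\mathbf n}$. The total mass of $\mathcal I_{\mathbf n}$ is at most $C(1+\log\hat{\mathbf n})$.

At stage $M$, take the boxes (12) for $\mathbf m=(M,\dots,M)$, the single block $A=\{1,2\}$ and $k_A=\lfloor\sqrt M\rfloor$. On each box $Q_{A,u}$, reset $b_{\mathbf i}=\log M/|Q_{A,u}|$. These values tend to zero with $M$, and no site of the first kind is affected. Let each $M$ be at least four times the previous one, and so large that all earlier boxes have total mass at most $\log M$.

Define $\mathbf n(u)$ by $n_j=M+u_jw_j$ for $j\le2$ and $n_j=M$ for $j>2$. Its rectangle contains $Q_{A,u}$, meets no other box of this or a later stage, and has mass $O(\log M)$.

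Apply (6) with $\varepsilon=1/2$, $v=\frac12\sigma^2\log M$ and $L$ a small multiple of $\log M$. With probability tending to one, the largest of the $k_A$ centred box sums exceeds $c\log M$. Given the maximizer $u$, the rest of $T_{\mathbf n(u)}$ is centred with variance $O(\log M)$. Hence $T_{\mathbf n(u)}/S_{\mathbf n(u)}\ge c'$ with probability tending to one, for a fixed $c'>0$. This happens at infinitely many stages almost surely, while $\mathbb Ep_{\mathbf n}(x_0)\to p(x_0)$. □

### 5.6. Theorem 4

For $w\in\mathbb N$, put

$$Y(\mathbf n;w)=\sum_{(i,j)\le\mathbf n}K\Big(\frac{X_{(i,j)}-x_0}{h_{w(i-1)+j}}\Big),\qquad S(\mathbf n;w)=\sum_{(i,j)\le\mathbf n}h^d_{w(i-1)+j}.$$

Then $p_{\mathbf n}(x_0)=Y_{\mathbf n}/S(\hat{\mathbf n})$, where $Y_{\mathbf n}=Y(\mathbf n;n_2)$. Since $h_t$ decreases, $S(t)/t$ is nonincreasing, and $S(\mathbf n;w)/\hat{\mathbf n}$ is nonincreasing in each $n_j$.

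*Upper bound.* Suppose that $S(t)/\log\log t\to\infty$. Let $\mathbf r\le\mathbf n\le\mathbf r'\le(1+\eta)\mathbf r$, with $\eta\le1$. The monotonicity of $K$ gives, site by site,

$$Y^-:=Y(\mathbf r;r_2')\le Y_{\mathbf n}\le Y(\mathbf r';r_2)=:Y^+.$$

We have $S(\mathbf r';r_2)\le(1+\eta)^2S(\hat{\mathbf r})$ and $S(\mathbf r;r_2')\ge(1+\eta)^{-2}S(\hat{\mathbf r})$. Each site contributes a nonnegative function to $Y^+-Y^-$, so

$$\mathbb E(Y^+-Y^-)\le\|p\|_\infty\big(S(\mathbf r';r_2)-S(\mathbf r;r_2')\big)\le C\eta S(\hat{\mathbf r}). \tag{14}$$

The contributions are independent and bounded. Hence $C\eta S(\hat{\mathbf r})$ also bounds the variance of $Y^+-Y^-$, and that of $Y_{\mathbf n}-Y_{\mathbf n'}$ for any $\mathbf n,\mathbf n'$ between $\mathbf r$ and $\mathbf r'$.

Let $m_1,m_2$ be powers of $2$, and put $s=S(\hat{\mathbf m})$ and $L=\log\log\hat{\mathbf m}$. For large $\hat{\mathbf m}$ we have $1\le L\le s$. At level $k$, cut $[m_1,2m_1)\times[m_2,2m_2)$ into $4^k$ equal cells. Let $\mathbf n^k$ be the least integer point of the cell containing $\mathbf n$. Let $k_0$ be the least $k\ge0$ with $2^{-k}\le\sqrt{L/s}$. Then

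$$Y_{\mathbf n}=Y_{\mathbf m}+\sum_{k=1}^{k_0}(Y_{\mathbf n^k}-Y_{\mathbf n^{k-1}})+(Y_{\mathbf n}-Y_{\mathbf n^{k_0}}).$$

The last term is bounded in absolute value by the variable $Y^+-Y^-$ of its cell, whose mean is at most $C\sqrt{sL}$ by (14). Counting these variables at level $k_0$ and $Y_{\mathbf m}$ at level $0$, level $k$ involves $O(4^k)$ sums, each with variance at most $C2^{-k}s$.

Apply (5) to these sums with $t=3L+3k$. Outside an event of probability $O((\log\hat{\mathbf m})^{-3})$,

$$\max_{\mathbf m\le\mathbf n<2\mathbf m}|Y_{\mathbf n}-\mathbb EY_{\mathbf n}|\le C\sqrt{sL}+C\sum_{k=0}^{k_0}\Big(\sqrt{2^{-k}s(L+k)}+L+k\Big)\le C\sqrt{sL}.$$

The last step uses $(k_0+1)^2\le C2^{k_0}\le C\sqrt{s/L}$. The exceptional probabilities are summable over $\mathbf m$. This proves the upper bound in (3), and hence strong consistency.

*Lower bound.* Consider integers $M<n$ with $M\to\infty$ and $S(n)\ge2S(M)$. For each power of two $w\in[M^{1/4},M^{1/2}]$, let $\mathbf n(w)=(\lceil n/w\rceil,w)$. Both coordinates tend to infinity, and $n\le\hat{\mathbf n}(w)\le2n$.

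Split this rectangle into its left half $j\le w/2$ and its right half $j>w/2$. The left half of row $i+1$ has no more mass than the right half of row $i$. The left half of the first row has mass at most $S(M)$. So the right half of the rectangle has mass at least $(S(n)-S(M))/2\ge S(n)/4$.

Let $U_w$ be the centred contribution of the right half to $Y_{\mathbf n(w)}$. The $U_w$ involve disjoint sets of columns, so they are independent. There are at least $c\log M$ of them, and by (4) each has variance at least $\sigma^2S(n)/8$ for large $M$. Put $L=\min(S(n),\log\log M)$. By (6), applied with a small multiple of $L$, some $U_w$ exceeds $c_0\sqrt{S(n)L}$ with probability tending to one, for a fixed $c_0>0$.

Let $w^\dagger$ be the largest such $w$. The event $\{w^\dagger=w\}$ depends only on the columns $j>w/2$. It is therefore independent of the left half of $Y_{\mathbf n(w)}$, whose variance is $O(S(n))$. Since $L\to\infty$, Chebyshev's inequality shows that, with probability tending to one,

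$$\max_w\big(p_{\mathbf n(w)}(x_0)-\mathbb Ep_{\mathbf n(w)}(x_0)\big)\ge c\min\Big(1,\sqrt{\frac{\log\log M}{S(n)}}\Big). \tag{15}$$

Along any sequence of such pairs $(M,n)$, inequality (15) thus holds infinitely often almost surely.

Suppose that $\liminf S(t)/\log\log t<\infty$. Take $M$ along a sequence with $S(M)\le C\log\log M$, and let $n$ be the least integer with $S(n)\ge2S(M)$. The right-hand side of (15) stays bounded away from zero, so strong consistency fails.

Suppose instead that $S(t)/\log\log t\to\infty$, and put $M_k=\lceil\exp\exp(3^k)\rceil$. Since $S(M_k)/3^k\to\infty$, we have $S(M_{k+1})\ge2S(M_k)$ for infinitely many $k$. For these $k$ take $(M,n)=(M_k,M_{k+1})$. Then $\log\log(2n)\le C\log\log M$, and (15) gives the lower bound in (3). □

## References

[1] A. Amiri, S. Dabo-Niang, M. Yahaya, Nonparametric recursive density estimation for spatial data, C. R. Acad. Sci. Paris, Ser. I 354 (2016) 205–210.

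[2] J.-D. Boissonnat, M. Sharir, B. Tagansky, M. Yvinec, Voronoi diagrams in higher dimensions under certain polyhedral distance functions, Discrete Comput. Geom. 19 (1998) 485–519.

[3] S. Chatterjee, A simple invariance theorem, arXiv:math/0508213, 2005.

[4] K.L. Clarkson, P.W. Shor, Applications of random sampling in computational geometry, II, Discrete Comput. Geom. 4 (1989) 387–421.

[5] J. Dedecker, A central limit theorem for stationary random fields, Probab. Theory Relat. Fields 110 (1998) 397–426.

[6] P. Deheuvels, Sur une famille d'estimateurs de la densité d'une variable aléatoire, C. R. Acad. Sci. Paris, Sér. A 276 (1973) 1013–1015.

[7] P. Deheuvels, Conditions nécessaires et suffisantes de convergence ponctuelle presque sûre et uniforme presque sûre des estimateurs de la densité, C. R. Acad. Sci. Paris, Sér. A 278 (1974) 1217–1220.

[8] L. Devroye, L. Györfi, Nonparametric Density Estimation: The $L_1$ View, Wiley, New York, 1985.

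[9] R.M. Dudley, Central limit theorems for empirical measures, Ann. Probab. 6 (1978) 899–929.

[10] M. El Machkouri, Asymptotic normality of the Parzen–Rosenblatt density estimator for strongly mixing random fields, Stat. Inference Stoch. Process. 14 (2011) 73–84.

[11] M. El Machkouri, L. Reding, On a class of recursive estimators for spatially dependent observations, Electron. J. Stat. 15 (2021) 4580–4624.

[12] A. Gut, U. Stadtmüller, Laws of the single logarithm for delayed sums of random fields, Bernoulli 14 (2008) 249–276.

[13] H. Kaplan, N. Rubin, M. Sharir, E. Verbin, Efficient colored orthogonal range counting, SIAM J. Comput. 38 (2008) 982–1011.

[14] D. Li, M.B. Rao, X. Wang, The law of the iterated logarithm for independent random variables with multidimensional indices, Ann. Probab. 20 (1992) 660–674.

[15] A. Mokkadem, M. Pelletier, Y. Slaoui, The stochastic approximation method for the estimation of a multivariate probability density, J. Stat. Plan. Inference 139 (2009) 2459–2478.

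[16] W.F. Stout, Almost Sure Convergence, Academic Press, New York, 1974.

[17] E.J. Wegman, H.I. Davies, Remarks on some recursive estimators of a probability density, Ann. Stat. 7 (1979) 316–327.

[18] M.J. Wichura, Some Strassen-type laws of the iterated logarithm for multiparameter stochastic processes with independent increments, Ann. Probab. 1 (1973) 272–296.
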